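# HINDSIGHT IN ONE-HIT DETECTION: A SHARP PROPHET INEQUALITY AND FALSE-ALARM RECYCLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prefix of generated candidates can be certified to contain a hit either online, by stopping generation, or offline, after all candidates have been scored. We ask how much the second option is worth when both must keep the false-alarm rate below $\alpha$. Later candidates carry no information about earlier ones, yet they help, because they allow the false-alarm budget to be spent more than once. We prove that, for all sufficiently small $\alpha$, the largest possible ratio of offline to online reward is exactly $1+\log(1/\alpha)$. For each fixed working alternative, we determine the coefficient of $\log(1/\alpha)$ in the largest ratio. It involves a constant from the fluctuation theory of random walks and is attained by an explicit *ladder rule*. For linear rewards, hindsight saves $\log\log(1/\alpha)/(2I)+O(1)$ candidates, where $I$ is the information per candidate. For mildly discounted rewards, it is worth as much, up to constants, as multiplying $\alpha$ by $\sqrt{\log(1/\alpha)}$.

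## 1 INTRODUCTION

A generative model proposes candidates one after another, and only an expensive assay can tell which are *hits*. Before paying for assays, one would like a short prefix that is certified to contain a hit. ConfHit (Laghuvarapu et al., 2026) scores all $T$ candidates and then names a prefix. Conformalized Optimal Stopping (Anonymous, 2027) decides as candidates arrive, and is nearly optimal among rules that do so. When generation is cheap relative to validation, either approach is available. *How much is gained by seeing candidates that will never be validated?*

Let $A_t\in\{0,1\}$ be the unobserved hit indicator of candidate $t$, let $P_t$ be its p-value, and let $\nu^*=\inf\{t:A_t=1\}$. A *mechanism* is any law under which the pairs $(A_t,P_t)$ are independent and $P_t\mid A_t=0$ is uniform. An *offline rule* is a function $N=N(P_{1:T},U)\in\{1,\dots,T,\infty\}$, where $U$ is an independent random seed and $N=\infty$ means that nothing is certified. The rule is *valid* if $\mathbb P(N<\nu^*)\le\alpha$ under every mechanism. For a working alternative $\mathbb P_{\mathcal A}$ and rewards $w_1\ge\dots\ge w_T>0$, put

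$$J_w(N)=\mathbb E_{\mathcal A}[w_N\mathbf 1\{\nu^*\le N\le T\}],\qquad J_{\rm off}=\sup_{N\text{ valid}}J_w(N). \tag{1}$$

Define $J_{\rm on}$ by restricting the supremum to randomized stopping times. This is the problem solved by Anonymous (2027).

By independence, the candidates after time $t$ say nothing about whether the first $t$ contain a hit. They do, however, let a rule withdraw an early claim. If the later candidates are also non-hits, the claim is usually withdrawn. It then stops counting against the error constraint for longer runs of non-hits, and its budget becomes available again.

We prove three sets of results.

(1) **A sharp prophet inequality.** For $\alpha\le1/2$, we always have $J_{\rm off}\le\{4+\log(1/\alpha)\}J_{\rm on}$. Below an absolute level $\alpha_0$, the best possible factor is exactly $1+\log(1/\alpha)$ (Theorem 1).

(2) **The exact recycling rate.** We compute how many times the budget can be spent and give a rule that attains this number (Theorem 2). This yields the first-order value of hindsight for every informative working alternative (Theorem 3).

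(3) **The standard reward schedules.** We evaluate the gain for constant, linear and discounted rewards (Theorem 4). It is zero for the first and can diverge for the other two, at rates that we determine.

## 2 RELATED WORK

**Hit certification.** Laghuvarapu et al. (2026) show that tests of nested prefixes need no multiplicity correction once their p-values are made monotone backward in time. We use their construction for linear rewards. Anonymous (2027) introduces the reward in (1) and finds the optimal stopping rule by a Bellman recursion. We know of no earlier bound on the gap between the offline and online optima.

**Sequential testing.** The delay $\log(1/\alpha)/I$ is classical (Wald, 1945). Stopping online costs nothing when there is a single deadline (Koning & van Meer, 2025; Clerico et al., 2026). Clerico et al. (2026) also find the order of the optimal discounted online reward. The online estimates in Theorem 4 adapt these results, and the offline estimates show by how much they can be beaten. The saving for linear rewards has the same source as the $\frac12\log n$ term in fixed-sample testing (Strassen, 1962) and in compression without prefix constraints (Szpankowski & Verdú, 2011).

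**Prophet inequalities and fluctuation theory.** Without an error constraint, a prophet gains at most a factor 2 on independent nonnegative rewards (Krengel & Sucheston, 1977). Our preliminary bounds borrow the threshold argument of Samuel-Cahn (1984), and one has the form $x-x\log x$ of Hill & Kertz (1983). A valid offline rule is an upper confidence bound for a change point (Siegmund, 1988; Saha & Ramdas, 2025). The random-walk identities we use are due to Sparre Andersen and Spitzer (see Feller, 1971). The resulting constant is a discrete analogue of that of Pickands (1969).

## 3 THE WORST-CASE VALUE OF HINDSIGHT

### 3.1 Offline rules under the two-group model

We use the working alternative of Anonymous (2027). The pairs $(A_t,P_t)$ are i.i.d., hits have probability $b\in(0,1)$, and hit p-values have density $f_1$. Under $\mathbb P_0$, all p-values are uniform. Write

$$r=1-b,\qquad m=r+bf_1,\qquad L_t=\prod_{s\le t}m(P_s),\qquad S_t=\log L_t,\qquad \ell=\log(1/\alpha).$$

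Let $\beta_t(a)$ be the power of the most powerful level-$a$ test of $\mathbb P_0$ against $\mathbb P_{\mathcal A}$ based on $P_{1:t}$. It is concave in $a$. Put $\beta_t=\beta_t(\alpha)$ and $w_{T+1}=w_\infty=0$.

**Proposition 1.** *A rule $N$ is valid if and only if, for every $t\le T$ and $x\in(0,1)^{T-t}$,*

$$\mathbb P_0\{N(P_{1:t},x,U)\le t\}\le\alpha. \tag{2}$$

For a stopping time $\tau$, these constraints reduce to $\mathbb P_0(\tau\le T)\le\alpha$. Appendix A gives the proof, and also shows that $J_{\rm off}=J_{\rm on}$ for constant rewards.

### 3.2 A sharp prophet inequality

Let $\kappa(\alpha)$ be the supremum of $J_{\rm off}/J_{\rm on}$ over all $b$, $f_1$, $T$ and $w$.

**Theorem 1.** *For every $\alpha\le1/2$, we have $1+\ell\le\kappa(\alpha)\le4+\ell$. Moreover, there is an absolute constant $\alpha_0>0$ such that*

$$\kappa(\alpha)=1+\log(1/\alpha)\qquad\text{for all }\alpha\le\alpha_0.$$

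The identity has no error term, and it fails for $\alpha$ near one (Section 5). An offline rule has two advantages: it can recycle the budget, and, like a classical prophet, it can pick the time with the highest posterior reward. The main work in Appendix B is to show that these do not add up. When $b$ is large, any gain from the second is offset by a loss in the first. When $b$ is bounded away from one, the budget cannot be recycled efficiently enough.

## 4 HINDSIGHT UNDER A FIXED WORKING ALTERNATIVE

In this section, $(b,f_1)$ is fixed and $f_1$ is not the uniform density.

### 4.1 Recycling the budget with ladder rules

Define the *budget spent* by $N$ as

$$\mathcal B(N)=\mathbb E_{\mathcal A}[L_N^{-1};\,N\le T].$$

For a valid stopping time, this equals $\mathbb P_0(N\le T)$ and is at most $\alpha$. To describe the offline maximum, let

$$\pi_j^-=\mathbb P_0(S_1,\dots,S_j\le0),\qquad \pi_j^+=\mathbb P_{\mathcal A}(S_1,\dots,S_j>0),\qquad \pi_0^\pm=1,$$

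$$B_T=\mathbb E_0\max_{0\le j<T}L_j,\qquad \mu=\exp\Big\{-\sum_{n\ge1}\frac{\mathbb E_0\min(1,L_n)}n\Big\}.$$

A *ladder rule* uses events $F_t$, called flags, that are determined by $(P_{1:t},U)$ and satisfy $\mathbb P_0(F_t)\le\alpha\pi^-_{t-1}$. It reports the first flagged time after which the likelihood ratio never falls back:

$$N=\inf\{t\le T:\ F_t\text{ occurs and }L_s>L_t\text{ for all }t<s\le T\}. \tag{3}$$

Since $\pi_j^-\ge\mu>0$, every time step receives a fixed fraction of $\alpha$, however large $T$ is.

**Theorem 2.** *Every ladder rule is valid. Every valid rule satisfies $\mathcal B(N)\le\alpha B_T$, and a ladder rule attains equality if $\alpha T\le1$. Moreover, $B_T/T\to\mu>0$.*

One ladder rule is within a constant factor of optimal for all rewards at once.

**Proposition 2.** *Let $F_t$ be the rejection event of the likelihood-ratio test of size $\alpha\pi^-_{t-1}$. Then, for every $w$, the rule (3) satisfies*

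$$b\mu\sum_{t\le T}(w_t-w_{t+1})\beta_t\ \le\ J_w(N)\ \le\ J_{\rm off}\ \le\ \sum_{t\le T}(w_t-w_{t+1})\beta_t.$$

**Conformal p-values.** A valid procedure based on conformal p-values is an offline rule in our sense, because uniform reference scores can be drawn from the seed. Our upper bounds therefore cover it. Ladder rules can also be run on conformal p-values, since their validity proof bounds only null probabilities of events determined by a prefix. With $n$ references, these probabilities change by at most $\epsilon=T(T-1)/(2n+4)$ (Anonymous, 2027, equation (F.4)). If $\epsilon<\alpha$, using level $\alpha-\epsilon$ gives finite-sample validity.

### 4.2 The largest gain over all reward schedules

Let $\bar m$ be the essential supremum of $m$. Let $p_*<1$ be the Lebesgue measure of $\{m=\bar m\}$, with $p_*=0$ if $\bar m=\infty$. Every piecewise-constant density has $p_*>0$.

**Theorem 3.** *If $p_*>0$ and $\alpha\sum_{t\le T}p_*^{-t}\le1$, then $\max_wJ_{\rm off}/J_{\rm on}=B_T$. In general,*

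$$\lim_{\alpha\to0}\ \frac1{\log(1/\alpha)}\,\sup_{T,w}\frac{J_{\rm off}}{J_{\rm on}}=\frac{\mu}{\log(1/p_*)},$$

*where the right side is zero if $p_*=0$.*

No smoothness or moment assumption is needed. The budget is renewed at rate $\mu$ per candidate. It converts linearly into reward for about $\ell/\log(1/p_*)$ steps, until the paths of maximal likelihood have null probability below $\alpha$. Appendix C shows that all later times together contribute only $o(\ell)J_{\rm on}$.

### 4.3 Linear and discounted rewards

Let $I=\mathbb E_{\mathcal A}\log m(P_1)>0$. Constants below depend only on $b$, $f_1$ and $\rho$.

**Theorem 4.** *Suppose $f_1$ is bounded, and let $\alpha\to0$.*

*(i) If $w_t=T+1-t$ and $2\ell/I\le T\le1/\alpha$, then*

$$J_{\rm on}=T-\frac{\ell}{I}+O(1),\qquad J_{\rm off}=T-\frac{\ell-\frac12\log\ell}{I}+O(1).$$

*(ii) Let $w_t=\rho^{t-1}$ with $\rho\in(0,1)$, and let $T\ge C\ell$ for a sufficiently large constant $C$. If $\rho\bar m>1$ and $\gamma>1$ solves $\mathbb E_0\{\rho m(P_1)\}^\gamma=1$, then*

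$$J_{\rm on}\asymp\alpha^{1-1/\gamma},\qquad J_{\rm off}\asymp(\alpha\sqrt\ell)^{1-1/\gamma}.$$

*If $\rho\bar m=1$ and $p_*>0$, then $J_{\rm off}/J_{\rm on}\asymp\ell$. If $\rho\bar m<1$, the ratio is bounded.*

Thus, for a piecewise-constant density, the gain is discontinuous in the discount factor. As $\rho$ decreases, the exponent of $\ell$ rises toward $1/2$, jumps to $1$ at $\rho=1/\bar m$, and then drops to $0$. The proof is in Appendix D.

## 5 EXAMPLES

We give two exact calculations for the first synthetic model of Anonymous (2027), in which $b=0.1$ and $f_1=5\cdot\mathbf 1_{(0,0.2]}$. Here $m\in\{0.9,1.4\}$ and $p_*=0.2$.

**Two candidates.** Take $T=2$, $\alpha\le1/30$ and $w=(2,\,1/1.15)$, so that $J_{\rm on}=\alpha$. If both p-values are at most $0.2$, report $N=1$ with probability $5\alpha$ and $N=2$ with probability $20\alpha$. In all other cases report $\infty$. This ladder rule earns $0.28\alpha+0.8\alpha=1.08\alpha$. It is optimal by Theorem 3, since $B_2=1.08$.

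**Levels near one.** Take $T=2$ and $w=(1,\,0.9)$. Given $P_1\le0.2$, the time with the highest posterior reward depends on $P_2$. Selecting that time earns strictly more than the best unconstrained stopping rule. Reporting it with probability $\alpha$ is valid, so $\liminf_{\alpha\to1}\kappa(\alpha)>1$. The identity in Theorem 1 therefore needs a restriction on $\alpha$.

## 6 DISCUSSION

Under a common false-alarm guarantee, the optimal stopping rule is generally not the best way to certify a short prefix. The loss is at most logarithmic in $1/\alpha$. It is largest when hits are frequent and rewards decay as fast as evidence can accumulate.

We leave two questions open. First, our proof does not give a numerical value of $\alpha_0$, and at larger levels up to $1/2$ we know $\kappa(\alpha)$ only to within an additive 3. Second, the sharp results concern independent p-values. A small shared reference sample may change the recycling rate.

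## AI USAGE STATEMENT

This paper, including its proofs, was produced by an AI system. No numerical experiments were run.

## A VALIDITY AND BASIC BOUNDS

Throughout the appendices, write $J=J_{\rm on}$ and

$$q_t=r^t/L_t,\qquad G_t=w_t(1-q_t),\qquad G_\infty=0,\qquad t(u)=\max\{t:w_t>u\}\quad(u<w_1).$$

Since $m\ge r$, the sequence $q_t$ is nonincreasing and at most one.

*Proof of Proposition 1.* For necessity, use the mechanism with $t$ non-hits followed by hits whose p-values are $x$. For sufficiency, condition on $\nu^*=t+1$, or on $\nu^*=\infty$ when $t=T$. The first $t$ p-values are then uniform and independent of the rest, and the error event is $\{N\le t\}$. □

**Lemma A.1.** *Let $N$ be valid and put $H_t=\mathbb P_{\mathcal A}(\nu^*\le N\le t)$. Then*

$$J_w(N)=\mathbb E_{\mathcal A}G_N=\sum_{t\le T}(w_t-w_{t+1})H_t, \tag{A.1}$$

$$\mathbb P_{\mathcal A}(N\le t\mid P_{t+1:T})\le\beta_t, \tag{A.2}$$

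$$w_tH_t\le w_t(\beta_t-r^t\alpha)\le J,\qquad w_t\beta_t\le J/b, \tag{A.3}$$

$$J_w(N)\le J\{1+\log(w_1/J)\}. \tag{A.4}$$

*Proof.* Bayes' rule gives $\mathbb P_{\mathcal A}(\nu^*>t\mid P_{1:T},U)=q_t$. Together with summation by parts, this proves (A.1). By (2), for each fixed future, $\{N\le t\}$ is a level-$\alpha$ test. This proves (A.2).

For a test $\phi$ of $P_{1:t}$, the probability under $\mathbb P_{\mathcal A}$ that it rejects and $\nu^*\le t$ is $\mathbb E_0[\phi(L_t-r^t)]$. Since $L_t\ge r^t$, the maximum of this quantity at level $a$ is $\beta_t(a)-r^ta$, which is at least $b\beta_t(a)$. Taking $\phi=\mathbb P_{\mathcal A}(N\le t\mid P_{1:t})$ bounds $H_t$. Stopping at $t$ when the most powerful test rejects gives the rest of (A.3).

Finally, $J_w(N)=\int_0^{w_1}H_{t(u)}\,du\le\int_0^{w_1}\min(1,J/u)\,du$, which is (A.4). □

For constant rewards, (A.1) and (A.3) give $J_w(N)=w_TH_T\le J$.

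## B THE PROPHET INEQUALITY

*Proof of Theorem 1.* Assume $\alpha\le1/2$.

**1. The lower bound.** Put $R=\alpha^{-1/T}$, $f_1=R\,\mathbf 1_{(0,1/R]}$ and $w_t=R^{-t}$. Then $w_tL_t\le1$, so every valid stopping time earns at most $\mathbb E_0[w_\tau L_\tau;\tau\le T]\le\alpha$.

Let $U$ be uniform. Set $N=\min\{t\ge1:U\le\alpha R^t\}$ if all $T$ p-values are at most $1/R$, and $N=\infty$ otherwise. The probability in (2) is at most $R^{-t}\alpha R^t=\alpha$. Restricting to the event that every candidate is a hit gives

$$J_w(N)\ge b^T\alpha\{1+(T-1)(1-\alpha^{1/T})\}.$$

Letting $b\to1$ and then $T\to\infty$ shows that $\kappa(\alpha)\ge1+\ell$.

**2. A bound for all models.** Let $c=J/\alpha$, $M=\max_tG_t$, $\sigma=\inf\{t\le T:G_t>c\}$ and $p=\mathbb P_{\mathcal A}(\sigma\le T)$. The law of $m(P_s)$ under $\mathbb P_{\mathcal A}$ is the size-biased version of its null law, so it is stochastically larger. The event $\{M>c\}$ is increasing in these variables. Hence $\mathbb P_0(\sigma\le T)\le p$.

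If $p\ge\alpha$, using $\sigma$ with probability $\alpha/p$ would be valid and would earn more than $\alpha c=J$. Therefore $p<\alpha$, the rule $\sigma$ is valid, and $\mathbb E_{\mathcal A}G_\sigma\le J$.

For $t>\sigma$, we have $G_t\le G_\sigma+w_{t-\sigma}(1-q_t/q_\sigma)$. Given the history at $\sigma$, the maximum of the last term has mean at most $\mathbb E_{\mathcal A}M$. So $\Delta=\mathbb E_{\mathcal A}(M-c)_+$ satisfies

$$\Delta\le J-pc+p\,\mathbb E_{\mathcal A}M\le J+p\Delta,$$

and thus $\Delta\le2J$. Since $G_N\le\min(w_N,c)+(M-c)_+$,

$$J_w(N)\le3J+\int_J^{J/\alpha}\mathbb P_{\mathcal A}(w_N>u)\,du. \tag{B.1}$$

The integrand vanishes for $u\ge w_1$. For $u<w_1$, (A.2) and (A.3) give

$$\mathbb P_{\mathcal A}(w_N>u)=\mathbb P_{\mathcal A}(N\le t(u))\le\beta_{t(u)}\le\alpha+J/u. \tag{B.2}$$

Hence $J_w(N)\le(4+\ell)J$.

**3. The exact bound when $r\le1/8$.** The online value is concave and nondecreasing in the level, and vanishes at level zero. A supporting line at $\alpha$ gives $\lambda,V\ge0$ such that $J=\lambda\alpha+V$ and

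$$J_w(\tau)-\lambda\mathbb P_0(\tau\le T)\le V\quad\text{for every stopping time }\tau. \tag{B.3}$$

Put $v=V/J$. Taking $\tau\equiv t$ gives $w_t(1-r^t)\le\lambda+V$. Also,

$$\alpha(\lambda+V)/J=1-(1-\alpha)v. \tag{B.4}$$

If $(1-\alpha)v\ge r$, then $w_1\le(\lambda+V)/b\le J/\alpha$, and (A.4) gives $J_w(N)\le(1+\ell)J$.

Otherwise $v<1/4$. Then $\lambda>0$, $V\le\lambda$ and $w_1\le2\lambda/b$. Define

$$\eta_t=\frac{w_tr^t}{w_tr^t+\lambda},\qquad h_t=(1-\eta_t)w_t,\qquad R_t=G_t-\frac\lambda{L_t}=w_t\Big(1-\frac{q_t}{\eta_t}\Big),$$

with $h_\infty=0$. Then $G_t=h_t+\eta_tR_t$ and $\sum_t\eta_t\le2r/b^2<1/2$. Applying (B.3) to the rule that stops only at time $t$, and only if $R_t>0$, gives $\mathbb E_{\mathcal A}(R_t)_+\le V$. Therefore

$$J_w(N)\le\mathbb E_{\mathcal A}h_N+V/2.$$

Using $h_tr^t=\eta_t\lambda$, (A.3) and $w_t(1-r^t)\le\lambda+V$, we obtain

$$h_t\beta_t\le(1-\eta_t)J+\eta_t\lambda\alpha\le J,\qquad h_t\le(1-\eta_t)(\lambda+V)+\eta_t\lambda\le\lambda+V.$$

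Applying (A.2) at the last $t$ with $h_t>u$ gives $\mathbb P_{\mathcal A}(h_N>u)\le\min(1,J/u)$. Integrate up to $\lambda+V\ge J$ and use (B.4):

$$\mathbb E_{\mathcal A}h_N\le J\big[1+\ell+\log\{1-(1-\alpha)v\}\big]\le(1+\ell)J-V/2.$$

Again $J_w(N)\le(1+\ell)J$.

**4. The structure of a counterexample when $r\ge1/8$.** Suppose that no $\alpha_0$ exists. By Step 3, there is a sequence of instances with $\alpha\to0$, $r\ge1/8$ and valid rules satisfying $J_w(N)>(1+\ell)J$. All limits below are along this sequence. We show that the likelihood ratio of some block of candidates tends to 2 in probability.

The function $g(u)=1+\{\alpha-\mathbb P_{\mathcal A}(w_N>u)\}u/J$ is nonnegative by (B.2). By (B.1), $\int_J^{J/\alpha}g(u)\,du/u\le3$. Averaging over $[\ell J,\,J/(\ell\alpha)]$ with respect to $du/u$, we find $u_1$ in this interval such that $g$ tends to zero at each of

$$u_1,\qquad u_2=u_1/2,\qquad u_3=u_1/\ell.$$

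Put $t_i=t(u_i)$. Since $\alpha u_i/J\le1/\ell$, (B.2) gives

$$\mathbb P_{\mathcal A}(N\le t_i)\sim\beta_{t_i}\sim J/u_i. \tag{B.5}$$

In particular, $t_1<t_2<t_3$ eventually.

Fix $i\in\{1,2\}$. Consider the valid stopping rule that applies the most powerful tests of size $\alpha/2$ at $t_i$ and at $t_3$. Its reward shows that

$$J\ge u_i\{\beta_{t_i}(\alpha/2)-\alpha\}+u_3\{\beta_{t_3}/2-\alpha-\beta_{t_i}\}=u_i\beta_{t_i}(\alpha/2)+J/2-o(J).$$

So the nonnegative concave function $x\mapsto\beta_{t_i}(x\alpha)/\beta_{t_i}-x$ on $[0,1]$ tends to zero at $x=1/2$. Its maximum is at most twice this value, so it tends to zero uniformly.

Let $\phi=\mathbb P_{\mathcal A}(N\le t_i\mid P_{1:t_i})$, $d\xi=\phi\,d\mathbb P_0/\alpha$ and $Z=\alpha L_{t_i}/\beta_{t_i}$. By (2), $\xi$ has mass at most one. The test $\phi\mathbf 1\{Z>1\}$ has size $\alpha\xi(Z>1)$ and power $\beta_{t_i}\int_{Z>1}Z\,d\xi$. The uniform convergence therefore gives $\int(Z-1)_+\,d\xi\to0$. By (B.5), $\int Z\,d\xi\to1$, and hence $\int|Z-1|\,d\xi\to0$. The law of $P_{1:t_i}$ under $\mathbb P_{\mathcal A}(\cdot\mid N\le t_i)$ is proportional to $Z\,d\xi$, so $Z\to1$ in probability under that law.

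The event $\{N\le t_1\}$ is contained in $\{N\le t_2\}$ and has asymptotically half its probability. Thus $L_{t_2}/L_{t_1}\to2$ in probability given $N\le t_1$. For $\varepsilon>0$, the event $E=\{|L_{t_2}/L_{t_1}-2|\le\varepsilon\}$ depends only on $P_{t_1+1:T}$. By (A.2),

$$(1-o(1))\beta_{t_1}=\mathbb P_{\mathcal A}(N\le t_1,\,E)\le\beta_{t_1}\mathbb P_{\mathcal A}(E).$$

With $n=t_2-t_1$, we conclude that $L_n\to2$ in $\mathbb P_{\mathcal A}$-probability.

**5. The contradiction.** Let $\psi(\theta)=\log\mathbb E_{\mathcal A}m(P_1)^{-\theta}$ and $\Psi=n\psi$. These functions are convex, are smooth for $\theta>0$, and vanish at $0$ and $1$. Since $\mathbb E_{\mathcal A}L_n^{-1}=1$, the variables $L_n^{-\theta}$ are uniformly integrable for each $\theta\in(0,1)$. Hence $\Psi(\theta)\to-\theta\log2$ on $(0,1)$, and by convexity $\Psi'(\theta)\to-\log2$ there. The mean value theorem gives points $\theta_0\in[1/4,1/2]$ with $\Psi''(\theta_0)\to0$.

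The number $\psi''(\theta)$ is the variance of $\log m$ under the tilted law $dQ_\theta=m^{-\theta}e^{-\psi(\theta)}d\mathbb P_{\mathcal A}$. On $[0,1]$, concavity of $-\Psi$ gives $0\le-\psi\le-\Psi\le-2\Psi(1/2)$. Since $m\ge1/8$, for $\theta\in[\theta_0,1]$,

$$\frac{dQ_\theta}{dQ_{\theta_0}}=m^{\theta_0-\theta}e^{\psi(\theta_0)-\psi(\theta)}\le8e^{-2\Psi(1/2)}\to16.$$

A bound on the density ratio bounds the ratio of variances. So eventually $\Psi''\le17\,\Psi''(\theta_0)$ on $[1/2,1]$. Taylor's theorem now gives

$$0=\Psi(1)=\Psi(1/2)+\tfrac12\Psi'(1/2)+o(1)\to-\log2,$$

a contradiction. □

## C LADDER RULES AND THE FIRST-ORDER GAIN

### C.1 The recycling rate

*Proof of Theorem 2.*

**1. Two identities.** Split according to the first index $j$ at which $S_0,\dots,S_n$ attains its maximum, and reverse the first $j$ increments. Doing this with weights $1$ and $L_j$ gives

$$\sum_{j=0}^n\mathbb P_0(S_1,\dots,S_j>0)\,\pi^-_{n-j}=1,\qquad B_{n+1}=\sum_{j=0}^n\pi_j^+\pi^-_{n-j}. \tag{C.1}$$

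Hence $B_T/T\to\pi^+_\infty\pi^-_\infty$. The Sparre Andersen–Spitzer formulas (Feller, 1971, Section XII.7) state that

$$\pi_\infty^-=\exp\Big\{-\sum_n\frac{\mathbb P_0(S_n>0)}n\Big\},\qquad\pi_\infty^+=\exp\Big\{-\sum_n\frac{\mathbb P_{\mathcal A}(S_n\le0)}n\Big\}.$$

Their product is $\mu$. It is positive because $\mathbb E_0\min(1,L_n)\le(\int\sqrt m)^n$ and $\int\sqrt m<1$.

**2. Validity.** If $N\le s$ in (3), then some $t\le s$ is flagged and $L_j>L_t$ for all $t<j\le s$. This event does not involve $P_{s+1:T}$. By independence and (C.1), its null probability is at most

$$\sum_{t\le s}\alpha\pi^-_{t-1}\,\mathbb P_0(S_1,\dots,S_{s-t}>0)=\alpha.$$

**3. The upper bound.** Fix $s\le T$. Let $\mathbb E'$ denote expectation when $P_{1:s}$ are uniform and later p-values have density $m$. Put $W_t=\max_{t\le j\le s}L_s/L_j$ and $W_{s+1}=0$. Each difference $W_t-W_{t+1}$ is a nonnegative function of $P_{t+1:s}$. For valid $N$, (2) gives

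$$\mathbb E_{\mathcal A}[L_N^{-1};N\le s]=\mathbb E'[L_s/L_N;N\le s]\le\sum_{t\le s}\mathbb E'[W_t-W_{t+1};N\le t]\le\alpha\,\mathbb E'W_1=\alpha B_s. \tag{C.2}$$

**4. Equality.** If the flags are disjoint and have null probabilities exactly $\alpha\pi^-_{t-1}$, then

$$\mathcal B(N)=\sum_{t\le T}\alpha\pi^-_{t-1}\pi^+_{T-t}=\alpha B_T. \tag{C.3}$$

When $\alpha T\le1$, such flags can be built from $U$ alone. □

*Proof of Proposition 2.* The upper bound follows from (A.1) and (A.2). For the lower bound, note that $N\le t$ whenever $t$ satisfies the condition in (3), and that $q_N\le q_1$. Hence

$$H_t\ge\pi^+_{T-t}\,\mathbb E_{\mathcal A}[1-q_1;F_t]\ge\pi^+_{T-t}\,b\,\beta_t(\alpha\pi^-_{t-1})\ge b\mu\beta_t.$$

The second inequality holds because $1-q_1$ and $\mathbb P_{\mathcal A}(F_t\mid P_1)$ are both nondecreasing in $m(P_1)$, and $\mathbb E_{\mathcal A}(1-q_1)=b$. The third uses concavity of $\beta_t(\cdot)$. Now apply (A.1). □

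### C.2 Diminishing returns at later times

**Lemma C.1.** *Let $p\in(p_*,1)$ and $\omega>1$. There is an integer $K$ such that, for all small $\alpha$ and all $t\ge\ell/\log(1/p)$,*

$$\beta_t(\alpha/K)\ge(\omega/K)\,\beta_t(\alpha).$$

*Proof.* Choose $0<m_1<m_2<\bar m$ with $\mathbb P_0(m(P_1)>m_1)<p$. Put $p_2=\mathbb P_0(m(P_1)\ge m_2)>0$ and $k=m_2/m_1$. Call coordinate $s$ *low* if $m(P_s)\le m_1$. Let $E$ be the event that fewer than $\varepsilon t$ of the first $t$ coordinates are low. By Chernoff's bound, for small fixed $\varepsilon>0$ there is $p'<p$ with $\mathbb P_0(E)\le(p')^t$. This is $o(\alpha)$ uniformly in the stated range of $t$.

Let $\phi$ be most powerful at level $a$. Transform the measure $\phi\mathbf 1_{E^c}\,d\mathbb P_0$ by choosing a low coordinate uniformly and redrawing it uniformly from $\{m\ge m_2\}$. Let $\chi$ be the density of the result. Each of the $t$ coordinates contributes at most $1/(\varepsilon tp_2)$ to $\chi$, and the move multiplies $L_t$ by at least $k$. Thus

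$$\chi\le\frac1{\varepsilon p_2},\qquad\mathbb E_0\chi\le a,\qquad\mathbb E_0[\chi L_t]\ge k\,\mathbb E_0[\phi\mathbf 1_{E^c}L_t].$$

Fix an integer $C\ge k+1/(\varepsilon p_2)$. Then $(\chi+k\phi\mathbf 1_E)/C$ is a test with size at most $(a+o(\alpha))/C$ and power at least $k\beta_t(a)/C$.

Fix $j$ with $k^{j/2}\ge\omega$. For small $\alpha$ and $a\in\{\alpha,\alpha/C,\dots,\alpha/C^{j-1}\}$, dividing this test by $\sqrt k$ gives $\beta_t(a/C)\ge\sqrt k\,\beta_t(a)/C$. Iterate, and take $K=C^j$. □

### C.3 Proof of Theorem 3

Put $t_*=\ell/\log(1/p_*)$, with $t_*=0$ if $p_*=0$, and set $B_0=0$. For a valid rule $N$, let $y_t=\mathbb E_{\mathcal A}[G_t;N=t]$. By Lemma A.1, $y_t\le\min(J,w_t\beta_t)$.

**1. Times up to $t_*$.** For $t\le t_*$, the event $\{L_t=\bar m^t\}$ has null probability at least $\alpha$. So $\beta_t=\alpha\bar m^t$, and (A.3) gives $G_tL_t=w_t(L_t-r^t)\le J/\alpha$ almost surely. By (C.2),

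$$\sum_{t\le s}y_t\le JB_s\qquad\text{for }s\le\min(t_*,T). \tag{C.4}$$

**2. The lower bound.** Suppose $p_*>0$ and $\alpha\sum_{t\le T}p_*^{-t}\le1$. Take the decreasing rewards $w_t=1/(\bar m^t-r^t)$. Then $G_tL_t\le1$, so $J\le\alpha$. Choose disjoint intervals $I_t\subset(0,1)$ of lengths $\alpha\pi^-_{t-1}p_*^{-t}$, and use the flags $F_t=\{L_t=\bar m^t,\ U\in I_t\}$.

On $F_t$ we have $G_t=1/L_t$, so (C.3) gives $J_w(N)=\alpha B_T$. Together with (C.4), this proves the first assertion. Its hypothesis holds for some $T=t_*-O(1)$, which gives the lower bound for the limit. If $p_*=0$, that lower bound is trivial.

**3. Few later times contribute much.** Fix $p\in(p_*,1)$ and $\delta\in(0,1)$. Put $t_1=\ell/\log(1/p)$ and $\mathcal D=\{t\ge t_1:y_t\ge\delta J\}$. Take $K$ from Lemma C.1 with $\omega=3/(b\delta)$. We claim that, for small $\alpha$, $|\mathcal D|$ is bounded independently of $\alpha$, $T$, $w$ and $N$.

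For any $u>0$, the times with $w_t\in(u/2,u]$ contribute at most $2J$ in total, by (A.3) applied at the last of them. At most $2/\delta$ of them lie in $\mathcal D$. If $|\mathcal D|$ exceeded a constant depending only on $\delta$, $K$ and $b$, we could therefore choose $s_1<\dots<s_K$ in $\mathcal D$ with $w_{s_{i+1}}\le bw_{s_i}/K^2$.

Stop at the first $s_i$ at which the most powerful test of size $\alpha/K$ rejects. This rule is valid. By (A.3), $w_{s_i}\beta_{s_j}\le J/K^2$ for $j<i$, so the rule earns at least

$$\sum_{i=1}^Kw_{s_i}\Big\{b\beta_{s_i}(\alpha/K)-\sum_{j<i}\beta_{s_j}\Big\}\ge b\omega\delta J-J=2J.$$

This contradicts the definition of $J$ and proves the claim.

**4. Combining the ranges.** Let $t_2=\lceil\ell/\log(1/\int\sqrt m)\rceil$. Both error probabilities of the test $\{L_{t_2}>1\}$ are at most $\alpha$, so $\beta_{t_2}\ge1/2$. If $t_2\le T$, then (A.3) gives $\sum_{t\ge t_2}y_t\le w_{t_2}\le2J/b$. Adding the ranges,

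$$J_w(N)/J\le B_{\lfloor t_*\rfloor}+(t_1-t_*+1)+|\mathcal D|+\delta t_2+2/b.$$

Divide by $\ell$ and let $\alpha\to0$. Then let $\delta\to0$ and $p\downarrow p_*$. By Theorem 2, the resulting bound is $\mu/\log(1/p_*)$. □

## D LINEAR AND DISCOUNTED REWARDS

We extend the p-value sequence beyond $T$ when convenient. Positive constants $c,C$ may change from line to line.

### D.1 Standard random-walk estimates

**Lemma D.1.** *Let $X_t$ be a random walk from zero with bounded, nonconstant increments of mean $d>0$. Then, for $t\ge1$ and $z\ge0$,*

$$\sup_x\mathbb P(X_t\in[x,x+1],\ |X_t-dt|\ge z)\le Ct^{-1/2}e^{-cz^2/t}. \tag{D.1}$$

*As $y\to\infty$, both $\sigma_y=\inf\{t:X_t\ge y\}$ and $\theta_y=\sup\{t:X_t<y\}$ have mean $y/d+O(1)$. If $T\ge2y/d$, then $\mathbb E(\sigma_y-T)_+\to0$.*

*Proof.* For $t=1$, (D.1) follows from boundedness. For $t\ge2$, split the increments into two nearly equal halves. One half must deviate from its mean by at least $z/2$, which by Hoeffding's inequality has probability at most $2e^{-cz^2/t}$. Given that half, the other must fall in a specified unit interval. By the Berry–Esseen theorem, this has probability at most $Ct^{-1/2}$.

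Wald's identity gives the mean of $\sigma_y$. The difference $\theta_y-\sigma_y$ lies between $-1$ and the last time at which the walk restarted at $\sigma_y$ is nonpositive. That time has finite mean by Hoeffding's inequality. Finally, $\mathbb E(\sigma_y-T)_+\le\sum_{t\ge T}\mathbb P(X_t<dt/2)\to0$. □

We also use the following bound, for $a\in[0,1/2]$ and $t_0\to\infty$:

$$\sum_{t\ge1}t^{-a}\Big(1+\frac{|t-t_0|}{\sqrt{t_0}}\Big)e^{-c(t-t_0)^2/t}=O(t_0^{1/2-a}). \tag{D.2}$$

It follows by comparison with a Gaussian integral on $[t_0/2,2t_0]$, since the remaining terms have exponentially small sum.

### D.2 Proof of Theorem 4(i)

Apply Lemma D.1 to $S_t$ under $\mathbb P_{\mathcal A}$, and let $D$ bound its increments. Put $y=\ell-\frac12\log\ell$.

**1. The online value.** The rule $\sigma_\ell$, truncated at $T$, is valid by Ville's inequality. It has $q_{\sigma_\ell}\le\alpha$, so it earns at least $T-\mathbb E_{\mathcal A}\sigma_\ell-T\alpha=T-\ell/I-O(1)$.

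For any valid stopping time $\tau$,

$$\mathbb E_{\mathcal A}[(\ell-S_\tau)_+;\tau\le T]\le\mathbb E_{\mathcal A}[e^{\ell-S_\tau};\tau\le T]\le1.$$

Wald's identity applied after $\tau$ gives $\mathbb E_{\mathcal A}[(\sigma_\ell-\tau)_+;\tau\le T]\le(1+D)/I$. Therefore

$$J_w(\tau)\le\mathbb E_{\mathcal A}(T+1-\sigma_\ell)_++O(1)=T-\ell/I+O(1).$$

**2. The offline lower bound.** Let $y'=y+C_0$ with $C_0\ge0$. By (D.1) with $z=0$,

$$\mathbb P_0(S_t\ge y')=\mathbb E_{\mathcal A}[e^{-S_t};S_t\ge y']\le Ce^{-C_0}\alpha\sqrt{\ell/t}.$$

This probability is zero unless $t\ge\ell/(2D)$. So it is at most $\alpha$ for every $t$ if the constant $C_0$ is large. By Proposition 1, the nested-testing rule

$$N=\inf\{t\le T:S_s\ge y'\text{ for all }t\le s\le T\}$$

is valid. It satisfies $(T+1-N)_+\ge T-\theta_{y'}$. On $\{N\le T\}$ it has $q_N\le r^{\ell/(2D)}\alpha\sqrt\ell\le\alpha$ for small $\alpha$. Hence $J_w(N)\ge T-y/I-O(1)$.

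**3. The offline upper bound.** Put $t_0=y/I$ and $z_t=|t-t_0|/\sqrt\ell$. Splitting the rejection region according to the value of $S_t$ gives

$$\beta_t\le\alpha e^{y-z_t}+\mathbb P_{\mathcal A}(y-z_t<S_t\le y)+\mathbb P_{\mathcal A}(S_t>y).$$

The first terms equal $e^{-z_t}/\sqrt\ell$ and sum to $O(1)$. On the second event, $|S_t-It|\ge I|t-t_0|/2$ for small $\alpha$, so these terms sum to $O(1)$ by (D.1) and (D.2). The third terms sum over $t\le T$ to at most $\mathbb E_{\mathcal A}(T+1-\sigma_y)_+=T-y/I+O(1)$. Proposition 2 gives $J_{\rm off}\le\sum_{t\le T}\beta_t$, which completes the proof. □

### D.3 Proof of Theorem 4(ii)

Put $X_t=S_t+t\log\rho$. By Proposition 2, $J_{\rm off}\asymp\sum_{t\le T}\rho^t\beta_t$. Also, $\rho^t\beta_t$ is the maximum of $\mathbb E_0[\phi e^{X_t}]$ over level-$\alpha$ tests $\phi$.

**1. The case $\rho\bar m\le1$.** Here $X_t\le0$, so $b\alpha\le J\le\alpha/\rho$. If $\rho\bar m<1$, the bound $\rho^t\beta_t\le\alpha(\rho\bar m)^t$ gives $J_{\rm off}=O(\alpha)$. If $\rho\bar m=1$ and $p_*>0$, then $\rho^t\beta_t=\alpha$ for all $t\le\ell/\log(1/p_*)$. So $J_{\rm off}\ge c\alpha\ell$, and Theorem 1 gives the matching upper bound.

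**2. The online value when $\rho\bar m>1$.** The convex function $s\mapsto\log\mathbb E_0e^{sX_1}$ is negative at $1$ and tends to infinity. Hence $\gamma$ exists and is unique. Under the law $Q$ with density $e^{\gamma X_t}$ on each prefix, $X$ has drift $d>0$. Let $D$ bound its increments, and assume $T\ge2\ell/(\gamma d)$.

By Hölder's inequality, every valid stopping time satisfies

$$\rho J_w(\tau)\le\mathbb E_0[e^{X_\tau};\tau\le T]\le\alpha^{1-1/\gamma}.$$

Conversely, $\sigma=\sigma_{\ell/\gamma}$ is valid by Ville's inequality for $e^{\gamma X_t}$. Since $L_\sigma\ge1$, we have $q_\sigma\le r$. By Lemma D.1, its reward is at least

$$b\,\mathbb E_Q[e^{-(\gamma-1)X_\sigma};\sigma\le T]\ge c\,\alpha^{1-1/\gamma}.$$

**3. The offline lower bound.** Define $y$ by $e^{-\gamma y}=\alpha\sqrt\ell$, and let $E_t=\{y\le X_t\le y+D\}$. This event has probability zero unless $t\ge y/D$. By (D.1), $\mathbb P_0(E_t)\le e^{-\gamma y}Q(E_t)\le C\alpha$. Rejecting on $E_t$ with a small constant probability gives

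$$\rho^t\beta_t\ge c\,e^{-(\gamma-1)y}Q(E_t).$$

Since $\sum_{t\le T}Q(E_t)\ge Q(\sigma_y\le T)\to1$, we obtain $J_{\rm off}\ge c(\alpha\sqrt\ell)^{1-1/\gamma}$.

**4. The offline upper bound.** Put $x_t=|dt-y|/2$. The regions $X_t<y-x_t$ and $X_t>y+x_t$ contribute at most $\alpha e^{y-x_t}$ and $e^{-(\gamma-1)(y+x_t)}$, respectively, to $\rho^t\beta_t$. Both sum over $t$ to $O(e^{-(\gamma-1)y})$.

In the remaining region, $|X_t-dt|\ge x_t$. Write $\zeta_t=Ct^{-1/2}e^{-cx_t^2/t}$ for the bound in (D.1). Split this region at any level $z$, and sum over unit intervals above $z$. Its contribution is at most

$$\alpha e^z+C\zeta_te^{-(\gamma-1)z}.$$

Choosing $e^{\gamma z}=\zeta_t/\alpha$ gives $C\alpha^{1-1/\gamma}\zeta_t^{1/\gamma}$. By (D.2), $\sum_t\zeta_t^{1/\gamma}=O(\ell^{1/2-1/(2\gamma)})$. Hence $J_{\rm off}=O\{(\alpha\sqrt\ell)^{1-1/\gamma}\}$. □
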